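# A Short Proof of the Minimax Rate for Estimating Wasserstein Distance on a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cai and Li (2021) showed that the minimax mean squared error for estimating the Wasserstein distance between two distributions on a binary tree is of order $s\log(2^{d+2}/s)/(n\log n)$. Here $s$ is the number of nodes, $d$ is the height and $n$ is the expected number of reads. We give a short, self-contained proof of both the upper and the lower bound. For the upper bound, each Poisson count is converted exactly into the absolute value of a Gaussian variable, after which one explicit formula handles every edge. The lower bound follows from two explicit priors and a shift of contour. The proof needs no sample splitting, no classification of edges by their counts, no polynomial approximation and no concentration inequality.

**Keywords:** Fourier approximation; Minimax rate; Non-smooth functional; UniFrac distance

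## 1 Introduction

Microbial communities are often compared by placing their sequencing reads on a phylogenetic tree and computing the weighted UniFrac distance (Lozupone et al., 2007). This statistic is the Wasserstein distance between the two empirical distributions on the tree (Evans and Matsen, 2012). When the tree is large, it is a badly biased estimator of the distance between the communities themselves. Wang, Cai and Li (2021), WCL hereafter, determined how much of the error can be removed. Their main result, the combination of their Theorems 1 and 2, is that the minimax mean squared error has order

$$
\frac{s\log(2^{d+2}/s)}{n\log n} \tag{1}
$$

when $n\log n\gg s\log(2^{d+2}/s)$ and $\log n\le C_1\log(s/d)$.

The factor $\log n$ is characteristic of non-smooth functionals. In Gaussian noise, Lepski, Nemirovski and Spokoiny (1999) gained such a factor by Fourier approximation of the absolute value, and Cai and Low (2011) obtained sharp results by best polynomial approximation. The polynomial method has become the standard tool for count data (see, e.g., Wu and Yang, 2016). The closest precursor of WCL is the work of Jiao, Han and Weissman (2018) on the $L_1$ distance. They split the sample, locate each pair of probabilities in one of several regions, and use a separate approximation for small probabilities. Their lower bound comes from moment matching and estimates of best approximation errors. On a tree the edge counts are also dependent. The moment-screening estimator (MET) of WCL therefore adds a dyadic stratification of the edges, a decomposition of the strata into paths, and a feasibility problem for each stratum.

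We prove (1) without these steps. The upper bound starts from the identity

$$
|\lambda-\mu|=|\sqrt\lambda-\sqrt\mu|\cdot|\sqrt\lambda+\sqrt\mu|,
$$

which Jiao, Han and Weissman (2018) used to build their polynomial for small probabilities. We observe that, after a gamma randomization of two Poisson counts, the two factors can be estimated *independently, in exactly Gaussian noise of unit variance*. This holds for all means $\lambda,\mu\ge0$, however small. The Fourier method of Lepski, Nemirovski and Spokoiny then applies to each factor. The randomization itself is the classical Poisson mixture representation of the noncentral chi-square law (Johnson, Kotz and Balakrishnan, 1995, Chapter 29).

The lower bound also works with square roots of probabilities. In these coordinates the mean of any bounded estimator is holomorphic and polynomially bounded on a strip of width proportional to $\log n$. Such a function is nearly unable to distinguish two priors whose Fourier transforms agree near the origin, whereas the absolute value does distinguish them. Comparing two priors is a standard device in the papers above. Priors that agree at low frequencies are familiar from deconvolution (Fan, 1991), and perturbing masses in pairs is familiar from Paninski (2008). Complex analysis has been applied to related estimation problems by Polyanskiy and Wu (2021).

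The result proved here is the minimax theorem (1), over the same parameter space and under the same or weaker conditions. The upper bound is attained by a new explicit estimator, and we make no claim about MET itself. No result of WCL or of the approximation literature is used. Our comparisons with WCL rest on their main text, as we did not have their online supplement.

Section 2 sets up the model and Section 3 constructs the estimator. Section 4 states the two theorems, and Section 5 concludes. All proofs are given in the Supplementary Materials that follow Section 5.

## 2 Wasserstein Distance and the Sampling Model

### 2.1 The Poisson Model

Let $T=(V,E)$ be a known rooted tree in which each node has at most two children. Edge $e$ has length $L_e$, and $\tau(e)$ is the set of nodes below $e$. For distributions $P=\{p_v\}$ and $Q=\{q_v\}$ on $V$, put $P_e=\sum_{v\in\tau(e)}p_v$ and $Q_e=\sum_{v\in\tau(e)}q_v$. The target is

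$$
D(P,Q)=\sum_{e\in E}L_e|P_e-Q_e|,
$$

which equals the Wasserstein distance for the path metric (Evans and Matsen, 2012).

Each community supplies an independent $\mathrm{Pois}(n)$ number of independent reads. The node counts $X_v\sim\mathrm{Pois}(np_v)$ and $Y_v\sim\mathrm{Pois}(nq_v)$ are then mutually independent and form a sufficient statistic. We write $X_e$ and $Y_e$ for their sums over $\tau(e)$.

Fix $M\ge1$. The parameter space $\Theta(s,d)$ consists of all $(T,P,Q)$ such that $|V|\le s$, $1\le L_e\le M$ for all $e$, and every node is within distance $d$ of the root. As in WCL, $\log_2s\le d\le Ms$. Throughout, $s\ge2$ is an integer, $n\ge2$, and

$$
h=\log_2(2^{d+2}/s)=d+2-\log_2s,\qquad\text{so that}\qquad 2\le h\le 2d.
$$

### 2.2 Levels of the Tree

Let $E_j$ be the set of edges whose lower endpoint is $j$ edges away from the root. Then $|E_j|\le2^j$, and $E_j$ is empty for $j>d$. Within one level the sets $\tau(e)$ are disjoint, so the counts on that level are independent. We need only one further property of the tree.

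**Proposition 1.** *For every $(T,P,Q)\in\Theta(s,d)$,*

$$
\sum_{e\in E}(P_e+Q_e)\le2d\qquad\text{and}\qquad\sum_{e\in E}\sqrt{P_e+Q_e}\le6\sqrt{sh}.
$$

## 3 A Fourier Estimator on a Tree

### 3.1 From Poisson Counts to Gaussian Observations

The square root of a large Poisson count is approximately Gaussian. A small randomization makes this exact, up to a sign, for every value of the mean. Gamma laws below have unit scale.

**Proposition 2.** *Let $X\sim\mathrm{Pois}(\lambda)$ with $\lambda\ge0$. Given $X$, let $\xi$ be the square root of a $\mathrm{Gamma}(X+1/2)$ variable. Then $\xi$ is distributed as the absolute value of a $N(\sqrt\lambda,1/2)$ variable.*

### 3.2 Bias Reduction on One Edge

Recall that

$$
|x|=\frac2\pi\int_0^\infty\frac{1-\cos tx}{t^2}\,dt. \tag{2}
$$

If $Z\sim N(0,1)$, then $e^{t^2/2}\cos t(\theta+Z)$ has mean $\cos t\theta$. For a cutoff $\omega>0$, this suggests estimating $|\theta|$ by $\psi(\theta+Z)$, where

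$$
\psi(x)=\frac2\pi\int_0^\omega\frac{1-e^{t^2/2}\cos tx}{t^2}\,dt.
$$

Since $\psi$ is even, the product $\psi(x-y)\psi(x+y)$ is unchanged when either $x$ or $y$ changes sign. The sign that is missing in Proposition 2 is therefore not needed.

**Proposition 3.** *Let $\xi$ and $\zeta$ be independent and obtained as in Proposition 2 from Poisson counts with means $\lambda$ and $\mu$. Put $g=\psi(\xi-\zeta)\psi(\xi+\zeta)$ and $\sigma=1+2e^{\omega^2/2}/\omega$. Then*

$$
\big|\mathbb Eg-|\lambda-\mu|\big|\le\frac{4\sqrt{\lambda+\mu}}{\omega},\qquad \operatorname{Var}(g)\le\sigma^4(1+2\lambda+2\mu).
$$

### 3.3 The Estimator

Given the counts, draw $\xi_e^2\sim\mathrm{Gamma}(X_e+1/2)$ and $\zeta_e^2\sim\mathrm{Gamma}(Y_e+1/2)$ for each edge, all independently. With $\xi_e,\zeta_e\ge0$, define

$$
\hat D_{\mathrm F}=\frac1n\sum_{e\in E}L_e\,\psi(\xi_e-\zeta_e)\,\psi(\xi_e+\zeta_e).
$$

By Jensen's inequality, the conditional expectation of $\hat D_{\mathrm F}$ given the counts is a non-randomized estimator whose risk is no larger.

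In contrast with MET, there is no optimization problem to solve. Once the subtree counts are known, each edge costs two gamma draws and two evaluations of one fixed function.

## 4 Theoretical Properties

Write

$$
R(\hat D;s,d)=\sup_{(T,P,Q)\in\Theta(s,d)}\mathbb E\big(\hat D-D(P,Q)\big)^2,\qquad R^*(s,d)=\inf_{\hat D}R(\hat D;s,d).
$$

**Theorem 1.** *Fix any $C_1>0$ and any $0<\beta<1/(4C_1)$, and take $\omega=\sqrt{\beta\log n}$. If $n\log n\ge s/h$ and $\log n\le C_1\log(s/d)$, then*

$$
R(\hat D_{\mathrm F};s,d)\le C\,\frac{sh}{n\log n},
$$

*where $C$ depends only on $M$, $C_1$ and $\beta$.*

The condition $n\log n\ge s/h$ is weaker than the condition $n\log n\gg sh$ of WCL. The cutoff $\omega$ reduces the bias by a factor of order $\sqrt{\log n}$ and increases the variance by a small power of $n$. The second condition leaves room for this increase, so a crude level-by-level variance bound suffices.

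**Theorem 2.** *There is a constant $c>0$, depending only on $M$, such that for all $n\ge2$,*

$$
R^*(s,d)\ge c\min\Big\{\frac{sh}{n\log n},\;h^2\Big\}.
$$

*In particular, no consistent estimator exists when $n\log n=O(sh)$.*

The first term is the minimum whenever $n\log n\ge s/h$. Hence, under the conditions of Theorem 1,

$$
R^*(s,d)\asymp\frac{s\log(2^{d+2}/s)}{n\log n},
$$

which is (1). WCL display their lower bound without a second term, but some truncation is necessary for very small $n$. Indeed, $0\le D\le2d$ gives $R^*(s,d)\le d^2$, whereas (1) grows exponentially in $d$ when $s=2^d$ and $n$ is fixed.

In the proof of Theorem 2, the following pair of densities takes the place of moment-matching priors:

$$
\kappa(x)=\frac3{2\pi}\Big(\frac{\sin x}{x}\Big)^4,\qquad\kappa_\pm(x)=\kappa(x)(1\pm\cos5x).
$$

**Proposition 4.** *The functions $\kappa_\pm$ are probability densities on $\mathbb R$ with second moments at most $3$, and*

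$$
\gamma:=\int|x|\,\{\kappa_-(x)-\kappa_+(x)\}\,dx>0.
$$

*If $b\ge1$, and $f$ is holomorphic near the strip $|\operatorname{Im}z|\le b$ with $|f|\le B$ on that strip, then*

$$
\Big|\int f(x)\{\kappa_+(x)-\kappa_-(x)\}\,dx\Big|\le2Be^{-b}.
$$

## 5 Concluding Remarks

Both bounds come from working with square roots of probabilities. In these coordinates the noise level is constant, so small and large counts need no separate treatment. Frequencies up to order $\sqrt{\log n}$ can be recovered at the cost of a small power of $n$ in variance, and bounded estimators are nearly blind to much higher ones. The tree enters the upper bound only through its levels. We have not studied the $L^\alpha$ generalizations treated by WCL or the numerical performance of $\hat D_{\mathrm F}$.

## Supplementary Materials

### S.1 Proof of Proposition 1

On each level $\sum_{e\in E_j}(P_e+Q_e)\le2$, which gives the first bound. By the Cauchy–Schwarz inequality, $\sum_{e\in E_j}\sqrt{P_e+Q_e}\le\sqrt{2|E_j|}$. There are at most $h$ integers in $(\log_2s,d]$, and $\sum_j|E_j|\le s$. Using $|E_j|\le2^j$ on the upper levels and Cauchy–Schwarz on the rest,

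$$
\sum_j\sqrt{|E_j|}\le\sum_{j\le\log_2s}2^{j/2}+\sqrt{sh}\le\frac{\sqrt s}{1-2^{-1/2}}+\sqrt{sh}\le4\sqrt{sh},
$$

because $h\ge2$. Finally, $4\sqrt2<6$. ∎

### S.2 Proof of Proposition 2

Given $X=k$, the density of $\xi$ on $x>0$ is $2x^{2k}e^{-x^2}/\Gamma(k+1/2)$. Since $k!\,\Gamma(k+1/2)=\sqrt\pi\,(2k)!/4^k$, the unconditional density is

$$
\frac2{\sqrt\pi}e^{-\lambda-x^2}\sum_{k\ge0}\frac{(2x\sqrt\lambda)^{2k}}{(2k)!}
=\frac{e^{-(x-\sqrt\lambda)^2}+e^{-(x+\sqrt\lambda)^2}}{\sqrt\pi}.
$$

This is the density of $|N(\sqrt\lambda,1/2)|$. ∎

### S.3 Proof of Proposition 3

By Fubini's theorem,

$$
\phi(\theta):=\mathbb E\psi(\theta+Z)=\frac2\pi\int_0^\omega\frac{1-\cos t\theta}{t^2}\,dt.
$$

Comparison with (2) gives

$$
0\le\phi(\theta)\le|\theta|\le\phi(\theta)+2/\omega. \tag{3}
$$

The function $(e^{t^2/2}-1)/t^2$ is increasing, so $|\psi(x)-\phi(x)|\le2(e^{\omega^2/2}-1)/\omega$. Together with (3), this gives $\big|\psi(x)-|x|\big|\le2e^{\omega^2/2}/\omega$ for all $x$. The standard deviation of $|\theta+Z|$ is at most $1$, so that of $\psi(\theta+Z)$ is at most $\sigma$.

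By Proposition 2 and the sign invariance of $\psi(x-y)\psi(x+y)$, the law of $g$ is unchanged if $\xi$ and $\zeta$ are replaced by independent $N(\sqrt\lambda,1/2)$ and $N(\sqrt\mu,1/2)$ variables. The sum and difference of these variables are independent with unit variance. Hence $g$ is distributed as

$$
\psi(\theta_++Z_+)\,\psi(\theta_-+Z_-),\qquad\theta_\pm=\sqrt\lambda\pm\sqrt\mu,
$$

with $Z_\pm$ independent standard normal variables. Write $\phi_\pm=\phi(\theta_\pm)$. Since $|\lambda-\mu|=|\theta_+||\theta_-|$, (3) gives

$$
0\le|\lambda-\mu|-\mathbb Eg=|\theta_+|(|\theta_-|-\phi_-)+\phi_-(|\theta_+|-\phi_+)\le\frac{2(|\theta_+|+|\theta_-|)}{\omega}\le\frac{4\sqrt{\lambda+\mu}}{\omega}.
$$

The formula for the variance of a product of independent variables gives

$$
\operatorname{Var}(g)\le\sigma^4+\sigma^2(\phi_+^2+\phi_-^2)\le\sigma^4+2\sigma^2(\lambda+\mu).
$$

As $\sigma\ge1$, the proof is complete. ∎

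### S.4 Proof of Theorem 1

Apply Proposition 3 on each edge with $\lambda=nP_e$ and $\mu=nQ_e$. By Proposition 1,

$$
|\mathbb E\hat D_{\mathrm F}-D(P,Q)|\le\frac{4M}{\omega\sqrt n}\sum_e\sqrt{P_e+Q_e}\le24M\sqrt{\frac{sh}{\beta n\log n}}.
$$

The estimator is a sum over at most $d$ levels, and the terms within each level are independent. Its variance is at most $d$ times the sum of the variances of the levels, so

$$
\operatorname{Var}(\hat D_{\mathrm F})\le\frac{dM^2\sigma^4}{n^2}\sum_e\{1+2n(P_e+Q_e)\}\le\frac{dM^2\sigma^4(s+4nd)}{n^2}\le Cn^{2\beta}\,\frac{d^2\log n}{n}.
$$

The last step uses $\sigma\le Cn^{\beta/2}$ and $s\le hn\log n\le2dn\log n$.

It remains to compare $d^2$ with $sh$. By assumption, $s/d\ge n^{1/C_1}>1$. Since $\log_2d\le d/2+2$, the definition of $h$ gives $d\le2h+2\log_2(s/d)$. Thus $d/h\le2+\log_2(s/d)\le3\sqrt{s/d}$, and

$$
\frac{d^2}{sh}\le3\sqrt{d/s}\le3n^{-1/(2C_1)}.
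$$

Consequently

$$
\operatorname{Var}(\hat D_{\mathrm F})\le C\,\frac{sh}{n\log n}\cdot n^{2\beta-1/(2C_1)}\log^2n.
$$

The last factor is bounded because $\beta<1/(4C_1)$. Adding the squared bias proves the theorem. ∎

### S.5 Proof of Proposition 4

Let $\chi(t)=\int\kappa(x)\cos(tx)\,dx$. By Fourier inversion, $\chi$ is three times the density of a sum of four independent uniform variables on $[-1,1]$. Thus $\chi(0)=1$, $\chi>0$ on $(-4,4)$, and $\chi=0$ elsewhere. It follows that $\int\kappa_\pm=1\pm\chi(5)=1$. Also,

$$
\int x^2\kappa_\pm(x)\,dx\le\frac3\pi\int\frac{\sin^2x}{x^2}\,dx=3.
$$

Integrating (2) against $\kappa_-$ and $\kappa_+$ and subtracting,

$$
\gamma=\frac2\pi\int_0^\infty\frac{\chi(t-5)+\chi(t+5)}{t^2}\,dt>0.
$$

For the last claim, write $\kappa_+(x)-\kappa_-(x)=\kappa(x)(e^{5ix}+e^{-5ix})$. The function $\kappa$ is entire and is $O(|z|^{-4})$ at infinity in the strip. By Cauchy's theorem, we may move the integral of $f(z)\kappa(z)e^{\pm5iz}$ to the line $\operatorname{Im}z=\pm b$. On that line $|e^{\pm5iz}|=e^{-5b}$ and $|\sin z|\le e^b$. Each of the two integrals therefore has modulus at most

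$$
Be^{-b}\cdot\frac3{2\pi}\int\frac{dx}{(x^2+1)^2}=\frac34Be^{-b}.\qquad∎
$$

### S.6 Proof of Theorem 2

**Step 1: the tree.** Let $\ell=\lfloor\min(h,s)\rfloor-1\ge1$. Let $m$ be the largest power of two satisfying

$$
m(\ell+2)\le s+1\qquad\text{and}\qquad m\le n\log n;
$$

the value $m=1$ qualifies. Take a complete binary tree with leaves $u_1,\dots,u_m$, which is a single node if $m=1$. From each $u_j$ hang a path of $\ell$ edges ending at a node $v_j$. Give all edges length one.

This tree has $2m-1+m\ell\le s$ nodes. Since $m\le(s+1)/3\le s/2$, its height is

$$
\log_2m+\ell\le(\log_2s-1)+(h-1)=d.
$$

So it is admissible. Moreover, $h\le2Ms$ and the maximality of $m$ give

$$
\ell\ge\frac{\min(h,s)}3\ge\frac h{6M},\qquad m\ge\min\Big\{\frac s{6\ell},\frac{n\log n}2\Big\}. \tag{4}
$$

**Step 2: the distributions.** Fix an absolute constant $A\ge11$ such that $3/A+2A\cdot2^{10-A}\le\gamma$, and put

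$$
\delta=\frac1A\sqrt{\frac m{n\log n}}\le\frac1A,\qquad b=A\log n\ge1.
$$

For $w\in\mathbb R^m$, let $S=2\sum_j(1+\delta^2w_j^2)$ and

$$
p_{v_j}=q_{u_j}=\frac{(1+\delta w_j)^2}{S},\qquad p_{u_j}=q_{v_j}=\frac{(1-\delta w_j)^2}{S},
$$

with zero mass elsewhere. Both $P$ and $Q$ are probability distributions. They give the same mass to each pair $\{u_j,v_j\}$, so only the hanging paths contribute to the distance. With $a_1=m^{-1}\sum_j|w_j|$ and $a_2=m^{-1}\sum_jw_j^2$, the distance is

$$
D(w)=\ell\sum_j\frac{4\delta|w_j|}{S}=\frac{2\ell\delta a_1}{1+\delta^2a_2}.
$$

As $a_1\le\sqrt{a_2}$, we have $D(w)\le\ell$. Therefore $2\ell\delta a_1-D(w)=\delta^2a_2D(w)$ lies in $[0,\ell\delta^2a_2]$.

Let $\mathbb E_\pm$ denote expectation when the $w_j$ are independent with density $\kappa_\pm$. Proposition 4 gives

$$
\mathbb E_-D(w)-\mathbb E_+D(w)\ge\ell\delta(2\gamma-3\delta). \tag{5}
$$

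**Step 3: the mean of an estimator.** Let $\hat D$ be any estimator and $R=R(\hat D;s,d)$. Truncating it to $[0,\ell]$ and then conditioning on the counts cannot increase its risk on the family of Step 2. We may thus take $\hat D$ to be a function of the counts with values in $[0,\ell]$ and with risk at most $R$ on this family. Its mean is

$$
\Phi(w)=e^{-2n}\sum_{k,k'}\hat D(k,k')\prod_{v\in V}\frac{(np_v)^{k_v}}{k_v!}\frac{(nq_v)^{k'_v}}{k'_v!},
$$

where $k,k'$ run over all count vectors. For every real $w$ we have $|\Phi(w)-D(w)|\le\sqrt R$. The series is an entire function of the variables $p_v,q_v$, and for complex values of these variables its modulus is at most

$$
\ell\exp\Big\{n\sum_v(|p_v|+|q_v|)-2n\Big\}. \tag{6}
$$

Now let one coordinate be complex, $w_j=x+iy$ with $|y|\le b$, and keep the others real. Let $S_0\ge2m$ be the value of $S$ at $y=0$, and put $\eta=(\log n)/n<1/2$. Then $2\delta^2y^2\le2m\eta\le\eta S_0$, so

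$$
\operatorname{Re}S=S_0-2\delta^2y^2\ge(1-\eta)S_0>0.
$$

The moduli of the numerators of the $p_v$ add up to $S_0+2\delta^2y^2\le(1+\eta)S_0$. Hence

$$
\sum_v|q_v|=\sum_v|p_v|\le\frac{1+\eta}{1-\eta}\le1+4\eta.
$$

It follows that $\Phi$ is holomorphic in $w_j$ near the strip $|\operatorname{Im}w_j|\le b$. By (6), it is bounded on the strip by $\ell e^{8n\eta}=\ell n^8$.

Change the laws of $w_1,\dots,w_m$ from $\kappa_+$ to $\kappa_-$ one at a time. At each change, apply Proposition 4 conditionally on the other coordinates. This gives

$$
|\mathbb E_+\Phi(w)-\mathbb E_-\Phi(w)|\le2m\ell n^8e^{-b}=2m\ell n^{8-A}. \tag{7}
$$

**Step 4: conclusion.** Combine (5), (7) and $|\Phi-D|\le\sqrt R$. Since $\delta\le1/A$ and $m/\delta=A\sqrt{mn\log n}\le An^2$,

$$
2\sqrt R\ge\ell\delta\Big(2\gamma-\frac3A-2An^{10-A}\Big)\ge\gamma\ell\delta.
$$

By (4),

$$
R\ge\frac{\gamma^2}{4A^2}\cdot\frac{\ell^2m}{n\log n}\ge\frac{\gamma^2}{4A^2}\min\Big\{\frac{s\ell}{6n\log n},\frac{\ell^2}2\Big\}\ge c\min\Big\{\frac{sh}{n\log n},h^2\Big\}.
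$$

If $n\log n=O(sh)$, the right side is bounded away from zero because $h\ge2$. No estimator is then consistent in maximum mean squared error. ∎
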